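# Admissible orderings of regressors: a characterization of general-to-specific search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which rules for ordering regressors cannot be uniformly improved. The model is Gaussian, with $p\ge3$ fixed, linearly independent regressors and $n>p$ observations. The loss is any strictly increasing function of the number of leading regressors needed to cover the true model. Backward elimination is admissible on every design. The ordering by $t$-ratios is admissible only on orthogonal designs, and the ordering by the total sensitivity index of BIC never is. The main result is a converse, for designs with no two orthogonal regressors and any finite bound on the signal-to-noise ratio. It identifies all admissible rules among those that depend only on the direction of the fitted values and that recover well-separated coefficients when the noise is small. Of these, only backward elimination is admissible for every such loss, up to the order of the two leading regressors.

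## 1. Introduction

Many methods of model selection first put the regressors in order and then choose among the resulting nested models. The order may come from $t$-ratios, see Zheng and Loh (1995), from marginal correlations, see Fan and Lv (2008), from the Lasso path, see Zhao and Yu (2006), or from importance indices, see Grömping (2007) and Chang and Chen (2025). The general-to-specific (GETS) approach, automated by Hoover and Perez (1999), relies on backward elimination: drop the least significant regressor, re-estimate, and repeat.

Becker, Paruolo and Saltelli (2014), hereafter BPS, proposed an ordering based on global sensitivity analysis (GSA). They scored orderings by their covering size, the length of the shortest initial segment that contains the data generating process (DGP). In their simulations the GSA ordering beat the $t$-ordering on some DGPs and lost on others. Simulations cannot settle the underlying question: "Which orderings cannot be beaten on all DGPs at once?"

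This paper gives three finite-sample answers for the Gaussian model with fixed regressors.

1. An admissible ordering must disregard a regressor once it has been discarded. The $t$-ordering fails this test unless the design is orthogonal. Orderings by Shapley values or total sensitivity indices of $R^2$ fail it on almost every design. The ordering of BPS is inadmissible on every design, for a related reason.
2. A class of rules that average the fit over submodels is admissible on every design. It contains backward elimination and a counterpart of the GSA ordering.
3. Backward elimination is essentially the only rule that uses just the direction of the fitted values, meets a weak consistency requirement, and is admissible for every loss. This holds when no two regressors are orthogonal and the signal-to-noise ratio is bounded, however generously.

The classical justification of GETS is Anderson (1962), who proved that sequential testing is optimal when the order of the regressors is given in advance. For unordered regressors, Mantel (1970) argued for backward elimination and Berk (1978) compared it with other searches. Couvreur and Bresler (2000) showed that it is exact when the noise is small, a property it shares with the $t$-ordering.

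Admissibility has been studied for the choice of a single model, see Stone (1981) and Kempthorne (1984). The closest work appears to be Cohen, Sackrowitz and Xu (2009), on multiple tests of correlated normal means. They judge each test separately, and find admissible a procedure that corresponds to forward selection. I am not aware of an earlier characterization of admissible orderings.

Three proof devices are adapted from earlier work: improvement by convexity, from Matthes and Truax (1967); quadratic limits of priors at the origin, from Brown and Marden (1989); and stepwise Bayes arguments, from Hsuan (1979). The main new step is Lemma 8, which shows that consistency forces the quadratic forms to be multiples of $R^2$.

Section 2 defines the problem and Section 3 introduces the average-fit rules. Section 4 states the results and Section 5 concludes. Proofs are in Appendices A to C.

## 2. Problem definition

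This section describes the model, the measure of performance and three properties of ordering rules.

### 2.1. The regression model

Let
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X=(X_1,\dots,X_p)$ is fixed, has rank $p$, and $n>p\ge3$. These assumptions hold throughout. The DGP is $T=\{i:\beta_i\neq0\}$, with $r_0=|T|\ge1$ elements. Put $\theta=X\beta/\sigma$. For $0<\kappa\le\infty$, let $\Theta_\kappa$ be the set of parameters with $\beta\ne0$ and $\|\theta\|\le\kappa$.

For $S\subseteq\{1,\dots,p\}$, let $V_S$ be the span of the regressors in $S$ and $P_S$ the orthogonal projection on it. Write $V$ and $P$ for the full model, and set
$$u=Py/\|y\|,\qquad R^2_S=\|P_Su\|^2 .$$

### 2.2. Measures of performance

An ordering $o=(o_1,\dots,o_p)$ defines the nested models $S_m=S_m(o)=\{o_1,\dots,o_m\}$. Its covering size is $b(o,T)=\min\{m:T\subseteq S_m\}$. A *loss* is a strictly increasing function $L(b)$. With $w_m=L(m+1)-L(m)>0$, minimizing the loss amounts to maximizing the gain
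$$\rho(o,T)=L(p)-L(b(o,T))=\sum_{m=1}^{p-1}w_m\,1(T\subseteq S_m).\tag{1}$$
The measure $\delta=b/r_0$ of BPS compares rules exactly as $L(b)=b$ does.

A *rule* $f$ selects $o$ with probability $f_o(y)$, and its risk is $E\,L(b)$. It is *dominated* on $\Theta_\kappa$ if another rule has risk nowhere larger and somewhere smaller on $\Theta_\kappa$. Otherwise it is *admissible*.

A rule is *invariant* if it is an even function of $u$. Such a rule does not require knowledge of $\sigma$. All the improvements found below are invariant, though possibly randomized. All claims of admissibility hold against arbitrary rules, even ones that use $\sigma$.

Let $\nu$ be the law of $u$ at $\theta=0$. It has a positive, continuous, even density on the open unit ball of $V$. At $\theta=0$ the length of $y$ is independent of its direction. Hence an invariant rule has expected gain
$$e^{-\|\theta\|^2/2}\int\sum_o f_o(u)\,\rho(o,T)\,F(\theta'u)\,\nu(du),\tag{2}$$
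where $F(s)=E\cosh(s\|\varepsilon\|)=1+ns^2/2+O(s^4)$ is even, smooth and strictly convex.

### 2.3. Properties of rules

**Definition 1.** An invariant rule is *hereditary* if, for every $S$, whenever it lists the set $S$ first, the order within $S$ is almost surely a function of $P_Su$.

The surviving regressors are then ranked from the regression on the survivors alone.

**Definition 2.** A rule is *conic* if it is a function of $v=Py$ with $f(cv)=f(v)$ for all $c\neq0$.

Conic rules do not use the noise level. Examples are the $t$-ordering, backward elimination, forward selection, the order of entry on the Lasso path, and rankings by Shapley values of $R^2$.

For a conic rule and a sequence $s$ of distinct indices, let $C(s)$ be the interior of the set of $v\in V$ at which the selected ordering surely begins with $s$. Let $V_A^\circ$ be the set of vectors $X\beta$ such that $\beta$ has support exactly $A$. Thus $C(\emptyset)=V$ and $V_\emptyset^\circ=\{0\}$.

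**Definition 3.** A conic rule is *consistent* if each point of each $V_T^\circ$ has a neighbourhood on which $T$ is surely listed first. It is *weakly consistent* if, for every sequence $s$ with set of entries $A$, every $a\in C(s)\cap V_A^\circ$ and every $i\notin A$,
$$a+tX_i\in C(s,i)\quad\text{for all sufficiently small }t\neq0 .$$

Weak consistency asks only that a rule which has found a model exactly should place one additional weak regressor next. It follows from consistency because $C(s)$ is open.

Backward elimination and the $t$-ordering are consistent. Indeed, at $v=X\beta$ the zero coefficients in any model containing $T$ are exactly the irrelevant ones. Forward selection, which adds the regressor that most increases $R^2$, need not be consistent. It is weakly consistent, since at $a+tX_i$ only regressor $i$ completes a perfect fit.

## 3. Averaging over submodels

This section defines rules that, like GSA, draw on the fit of many submodels.

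**Definition 4.** An *average-fit rule* is built from integers $p=l_0>l_1>\dots>l_N=1$, with one stage for each consecutive pair $l>k$. At the start of the stage, $S_l$ and the positions after $l$ are already fixed. The stage has positive semidefinite matrices $Q_T$, $k\le|T|<l$, whose range is contained in $V_T$ and equals $V_T$ when $|T|=k$. With $W_S=\sum_{T\subseteq S}Q_T$, it chooses $S_k\subset\dots\subset S_{l-1}\subset S_l$ to maximize
$$\sum_{m=k}^{l-1}w_m\,u'W_{S_m}u.\tag{3}$$

By (1), a stage minimizes the total covering loss of the submodels $T$, each weighted by its fit $u'Q_Tu$.

The maximizer is almost surely unique. To see this, take two chains and the largest $m$ at which they differ, and cancel the terms above $m$. The remaining matrices have ranges $V_{S_m}\ne V_{S'_m}$, so the two quadratic forms differ.

Three examples are relevant.

1. *Backward elimination.* Take stages of length one and $Q_T=P_T$. Each stage drops the regressor with the smallest absolute $t$-ratio in the current model.
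2. *A GSA rule.* Take one stage and $Q_T=P_T$. The rule minimizes the mean of $R_T^2L(b(o,T))$ under the uniform distribution on submodels used by BPS.
3. *Best-path rules.* Take one stage and $Q_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}c_{|T|}P_T$, which is positive semidefinite if the positive constants $c_m$ grow fast enough. The rule maximizes $\sum_m w_mc_mR^2_{S_m}$. It is weakly consistent for the same reason as forward selection.

## 4. Results

This section treats rankings by an index first, then admissibility, and then the characterization.

### 4.1. Rankings by an index

**Theorem 1** (Hereditary rules suffice). *For every design and loss, an invariant rule that is not hereditary is dominated by a hereditary one, simultaneously on all $\Theta_\kappa$, $0<\kappa\le\infty$.*

Consider importance indices of the form
$$I_i(u)=\sum_{A\not\ni i}\pi_{|A|}\,\big(R^2_{A\cup i}-R^2_A\big)^q,\qquad q\in\{1,2\},\tag{4}$$
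with fixed weights $\pi_m>0$. They include the Shapley value of $R^2$ and, up to a common factor, its total sensitivity index.

**Corollary 2.** *For every loss and every $0<\kappa\le\infty$, the following hold on $\Theta_\kappa$.*

*(a) The ordering by absolute $t$-ratios in the full model is admissible if and only if $X'X$ is diagonal.*

*(b) The ordering by an index (4) is inadmissible for Lebesgue almost every $X'X$.*

*(c) The ordering by the exact total sensitivity index of BIC is inadmissible for every design.*

Part (c) arises because the BIC increment is squared together with its penalty, which reverses the ranking when the fit is very weak. Part (b) shows that replacing BIC by $R^2$ is no remedy.

### 4.2. Admissible orderings

**Theorem 3** (Admissibility). *For every design, loss and $0<\kappa\le\infty$, every average-fit rule is admissible on $\Theta_\kappa$. In particular, backward elimination is admissible for every design and every loss.*

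For backward elimination one can say more. Fix $m$, $\sigma$ and $r>0$, draw $T$ uniformly among the sets of size $m$, and draw $\theta$ uniformly from the sphere of radius $r$ in $V_T$. The averaged likelihood of $T$ is an increasing function of $\|P_Ty\|$, the same for all $T$. Given the earlier deletions, backward elimination therefore maximizes the probability that $S_m=T$, whatever $r$ is. The analogous property of $g$-priors is well known, see George and Foster (2000).

### 4.3. Characterization of GETS

The remaining results need a condition that almost every design satisfies.

**Assumption N.** $X_i'X_j\neq0$ for all $i,j$.

**Theorem 4** (Classification). *Let Assumption N hold, and fix a loss and $\kappa<\infty$. A conic, weakly consistent rule is admissible on $\Theta_\kappa$ if and only if it almost surely equals an average-fit rule in which, at each stage,*
$$W_S=c_SP_S\qquad(k\le|S|<l),$$
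*where $c_S$ depends only on $|S|$ when $|S|\geq 2$.*

Each stage of such a rule maximizes a weighted sum of the $R^2$ values along the path. The condition does not involve $\kappa$. For a single loss, Example 3 shows that long stages are possible. Requiring admissibility for all losses singles out one rule.

**Theorem 5** (Uniqueness). *Let Assumption N hold and let $f$ be conic and weakly consistent. Suppose that, with positive probability, $f$ differs from backward elimination in one of the positions $3,\dots,p$. Then for all sufficiently large $K$, and every $\kappa<\infty$, the rule $f$ is inadmissible on $\Theta_\kappa$ for the loss $L(b)=K^b$.*

*Hence, up to the order of the two leading regressors, backward elimination is the only conic, weakly consistent rule that is admissible on $\Theta_\kappa$ for every loss.*

Two specific-to-general methods fail for every loss, and at every DGP that omits some regressor. Write $G=X'X$.

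**Corollary 6.** *Let Assumption N hold, and fix a loss and $\kappa<\infty$. In each case below, some invariant rule has strictly smaller risk than $f$ at every point of $\Theta_\kappa$ with $r_0<p$.*

*(a) The rule $f$ is forward selection, and there are three regressors whose residuals on the other $p-3$ have pairwise correlations that are not all equal in absolute value.*

*(b) The rule $f$ is the order of entry on the Lasso path, and the irrepresentable condition $\|G_{AA}^{-1}G_{Aj}\|_1<1$ holds for all $A$ and all $j\notin A$.*

## 5. Conclusions

In the Gaussian model with fixed regressors, no ordering can improve on backward elimination for some DGPs without losing on others. The $t$-ordering on a non-orthogonal design has no such protection, nor has the ordering of BPS. Averaging over submodels is itself sound, as the admissibility of Example 2 shows. By Lemma 8, however, that rule is not weakly consistent under Assumption N.

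The results have limits. An admissible rule can be poor on a given DGP, so they do not contradict the simulations of BPS. The improvements are shown to exist, but their size is not bounded below. The necessity in Theorem 4, Theorem 5 and Corollary 6 are proved only for finite $\kappa$, and the case $\kappa=\infty$ is left open. Lagged dependent variables, diagnostic tests and multiple search paths are not covered.

## Appendix A: Improvements on the whole parameter space

This appendix proves Theorem 1 and Corollary 2. By strict convexity, the second difference
$$\Delta_z(v)=F(\theta'(v+z))+F(\theta'(v-z))-2F(\theta'v)$$
is positive if $\theta'z\ne0$ and zero otherwise. Let $d_j$ be a unit vector in $V$ orthogonal to all $X_i$, $i\neq j$. Then $\theta'd_j=0$ if and only if $\beta_j=0$.

**Proof of Theorem 1.** Fix $S$. For each ordering $\tau$ of $S$, sum the measures $f_o\nu$ over the $o$ that begin with $\tau$, and let $h_\tau$ be the density on $V_S$ of the image of this sum under $P_S$. These densities are even. If $f$ is not hereditary, there are $S$, $\tau\ne\tau'$ and $\eta>0$ such that $h_\tau,h_{\tau'}\ge2\eta$ on a symmetric set $E_0$ of positive measure.

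Let $m$ be the last position at which $\tau$ and $\tau'$ differ, with $\tau_m=j$ and $\tau'_m=i$. Take a nonzero $z_i\in V_S$ orthogonal to $V_{S\setminus i}$, and define $z_j$ likewise. If these vectors are short enough, the symmetric set $E=\{v:v\pm z_i,\ v\pm z_j\in E_0\}$ has positive measure. Put
$$\varphi=\eta\,(1_{E+z_i}+1_{E-z_i}-1_{E+z_j}-1_{E-z_j}).$$
Replace $h_\tau$ by $h_\tau+\varphi$ and $h_{\tau'}$ by $h_{\tau'}-\varphi$. The densities stay even and nonnegative, and their sum is unchanged.

Define a new invariant rule as follows. Run $f$. If it lists $S$ first, redraw the order within $S$ with probabilities proportional to the new densities at $P_Su$.

If $T\not\subseteq S$, the loss is unaffected. If $T\subseteq S$, then $\theta'u=\theta'P_Su$, and by (2) the risk falls by
$$\eta\,e^{-\|\theta\|^2/2}\,\big[L(b(\tau',T))-L(b(\tau,T))\big]\int_E(\Delta_{z_i}-\Delta_{z_j})\,dv .$$
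The bracket vanishes if $T$ contains both $i$ and $j$, or contains a regressor placed after $m$. The integral vanishes if $T$ contains neither $i$ nor $j$. In the remaining cases both factors are positive (if $i\in T$) or both are negative (if $j\in T$). Thus the risk never rises, and it falls whenever $T=\{i\}$.

Finally, consider the invariant rules whose risk on $\Theta_\infty$ is nowhere larger than that of the new rule. They form a nonempty weak\*-compact subset of $L^\infty(\nu)^{p!}$, on which each risk is continuous. Choose one that minimizes the sum of the risks at $\theta=X_1,\dots,X_p$. It is hereditary, since otherwise the construction above would reduce this sum. ∎

**Proof of Corollary 2.** (a) If $X'X$ is diagonal, the rule is backward elimination and Theorem 3 applies.

Otherwise $d_i'd_j\ne0$ for some $i\neq j$. Take a third index $k$ and a sign $e$ such that $(d_i-ed_k)'d_j\neq0$. The rule ranks regressor $h$ by $|d_h'u|$. Choose a small $u_0$ with $d_j'u_0=0$, with $d_i'u_0=e\,d_k'u_0>0$, and with all other $d_h'u_0\ne0$. Near $u_0$, regressor $j$ is last, and the sign of $(d_i-ed_k)'u$ decides the order of $i$ and $k$. This sign changes along an open set of lines parallel to $d_j$. On such lines $P_Su$ is constant, where $S$ omits only $j$. So the rule is not hereditary.

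For (b) and (c), we first show that every index (4) satisfies
$$I_j(d_j)>I_i(d_j)\qquad(i\ne j).\tag{5}$$
At $u=d_j$, one has $R^2_A>0$ if and only if $j\in A$. Take $A$ containing neither $i$ nor $j$. Adding $j$ to $A$ gains $R^2_{A\cup j}>0$, while adding $i$ gains nothing. Adding $j$ to $A\cup i$ gains at least as much as adding $i$ to $A\cup j$. Summing over $A$ gives (5).

(b) In the coordinates $U=X'u$, the indices are homogeneous polynomials whose coefficients are rational functions of $G$. For almost every $G$, and all distinct $i,j,k$:

- The polynomials $I_i-I_k$ and $I_i-I_j$ are coprime. Having a common factor is an algebraic condition on the coefficients, and it fails at $G=I_p$, where $I_i\propto U_i^{2q}$.
- One has $I_i(d_j)\neq I_k(d_j)$. Equality is also an algebraic condition, and it fails when $X_i,X_j$ is the only non-orthogonal pair.

For such $G$, the set where three indices tie has dimension at most $p-2$, so its complement is connected. The open regions where a given regressor is strictly first are nonempty by (5), and their union is dense. Hence the closures of two of them, say for $i$ and $k$, meet at a point where no third index ties. Scale this point into the open unit ball.

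The set $S=\{i,k\}$ is listed first on a product of balls $N_1\times N_2$ around the point, with $N_1\subset V_S$ and $N_2\subset V\cap V_S^\perp$. Let $N_\pm$ be the set of $v\in N_1$ such that $\pm(I_i-I_k)>0$ somewhere on $v+N_2$. Both sets are open and nonempty.

If the rule were hereditary, they would be disjoint, so some $v\in N_1$ would lie in neither. The polynomial $I_i-I_k$ would then vanish on $v+N_2$, and hence on the line $v+\mathbb Rd_j$ for any $j\notin S$. Its leading coefficient on that line is $I_i(d_j)-I_k(d_j)\neq0$, a contradiction. Theorem 1 now applies.

(c) Let $c=(\log n)/n$. By Lemma 1 of BPS, their index for regressor $i$ is, up to a common factor,
$$\sum_{A\not\ni i}\Big(c+\log\frac{1-R^2_{A\cup i}}{1-R^2_A}\Big)^2=2^{p-1}c^2-2c\,I_i(u)+O(\|u\|^4),$$
where $I_i$ is (4) with $q=1$ and $\pi_m=1$. By (5), each $j$ is strictly last at all small nonzero multiples of $d_j$.

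Fix $j$ and such a multiple $z$. Take $i\ne j$ and a small ball $E$ around a much smaller multiple of $d_i$. Then $i$ is last on $E$, regressor $j$ is last on $E\pm z$, and the three balls are disjoint. Let the density of $\nu$ be at least $2\eta$ on them.

For each $v\in E$, exchange mass $\eta\,dv$ of the decisions taken at $v$ and at $v+z$, and likewise at $v$ and at $v-z$. Average the resulting rule with its reflection. This makes it even and leaves the integral in (2) unchanged. With $\bar\rho(v)=\sum_of_o(v)\rho(o,T)$, the exchange increases that integral by
$$\eta\sum_\pm\int_E\big[\bar\rho(v)-\bar\rho(v\pm z)\big]\big[F(\theta'(v\pm z))-F(\theta'v)\big]\,dv .$$
This is zero if $j\notin T$. If $j\in T$, then $\bar\rho(v\pm z)=0$, and it equals $\eta\int_E\bar\rho\,\Delta_z\,dv\ge0$. It is positive for $T=\{j\}$. ∎

## Appendix B: Admissibility and uniqueness

This appendix first proves Theorem 3. Lemma 7 then shows that an admissible conic rule maximizes quadratic forms, and Lemma 8 identifies these forms. Theorems 4 and 5 follow.

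**Proof of Theorem 3.** Let $f$ be an average-fit rule, and let $g$ have risk nowhere larger on $\Theta_\kappa$. We show that $g=f$ almost surely. Fix $\sigma$ and rescale so that $\sigma=1$. For $\theta\in V_T$ put
$$H_T(\theta)=E_0\sum_o\big(g_o(y)-f_o(y)\big)\,\rho(o,T)\,e^{\theta'y}.$$
By continuity, $H_T\ge0$ on a neighbourhood of $0$ in $V_T$.

The sum $\sum_{|T|=r}\rho(o,T)=\sum_mw_m\binom mr$ does not depend on $o$. Hence $\sum_{|T|=r}H_T(0)=0$, and so every $H_T(0)$ is zero. The origin is thus a local minimum of $H_T$, and the Hessian there is positive semidefinite on $V_T$.

For any stage, multiply this Hessian by $Q_T$, take the trace and sum over $T$. By (1) this gives
$$E_0\sum_o(g_o-f_o)\sum_{m=k}^{p-1}w_m\,y'W_{S_m(o)}y\ \ge\ 0 .$$
Suppose that $g$ and $f$ almost surely agree after position $l$, which is vacuous at the first stage. Then the terms with $m\ge l$ cancel. The remaining sum is (3) multiplied by $\|y\|^2$, and $f$ almost surely picks its unique maximizer. So $g$ picks the same chain, and the rules agree after position $k$. Induction over the stages completes the proof. ∎

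For a conic rule, let $K_o$ be the support of the measure $f_o(v)\,dv$ on $V$. It is a closed symmetric cone that contains $C(o)$. Under weak consistency, induction on the length of $s$ shows that $C(s)\cap V_A^\circ$ contains points with any prescribed signs of the coefficients. In particular, every $K_o$ is nonempty.

**Lemma 7** (Supporting quadratic forms). *Let $f$ be conic with every $K_o$ nonempty. Fix a loss, $\kappa<\infty$ and $2\le l\le p$. At least one of the following holds.*

*(i) Some invariant rule has strictly smaller risk than $f$ at all points of $\Theta_\kappa$ with $r_0<l$, and the same risk when $r_0\ge l$.*

*(ii) There are positive semidefinite matrices $Q_T$, $1\le|T|<l$, with range in $V_T$ and not all zero, such that $W_S=\sum_{T\subseteq S}Q_T$ satisfies*
$$\sum_{m<l}w_m\,v'\big(W_{S_m(o)}-W_{S_m(o')}\big)v\ge0\tag{6}$$
*whenever $v\in K_o$ and $o'$ agrees with $o$ after position $l$.*

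*Proof.* Let $\mathcal G$ be the convex set of invariant rules $g$ with two properties:

- at each $u$, the positions after $l$ have the same joint distribution under $g$ as under $f$;
- $\int g_o\,d\nu=\int f_o\,d\nu$ for all $o$.

Let $\rho_l$ be the sum (1) restricted to $m<l$. Put $F_r(s)=(F(rs)-1)/r^2$ for $r>0$ and $F_0(s)=ns^2/2$. This function is jointly continuous in $(r,s)$. On the compact space
$$\Omega=\{(T,e,r):1\le|T|<l,\ e\in V_T,\ \|e\|=1,\ 0\le r\le\kappa\},$$
define the continuous function
$$D_g(T,e,r)=\int\sum_o(g_o-f_o)\,\rho_l(o,T)\,F_r(e'u)\,d\nu .$$
By (2) and the two properties, the risk of $f$ minus that of $g$ at $\theta=re$ is $r^2e^{-r^2/2}D_g(T,e,r)$ if $|T|<l$. It is zero if $|T|\ge l$. Hence (i) holds if some $D_g$ is strictly positive on $\Omega$.

Otherwise the convex set $\{D_g:g\in\mathcal G\}$ misses the open cone of strictly positive continuous functions. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ on $\Omega$ with $\int D_g\,d\mu\le0$ for all $g\in\mathcal G$. That is, $f$ maximizes $\int\sum_og_o\Phi_o\,d\nu$ over $\mathcal G$, where
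$$\Phi_o(u)=\int\rho_l(o,T)\,F_r(e'u)\,d\mu .$$
Each $\Phi_o$ is continuous and even, and $\Phi_o(0)=0$.

Take $o,o'$ as in (ii) and $v\in K_o$ with $\|v\|<1$. Note that $0\in K_{o'}$, because $K_{o'}$ is a nonempty closed cone. Move a small $\nu$-mass from $o$ to $o'$ near $\pm v$, and the same mass from $o'$ to $o$ near $0$. The resulting rule lies in $\mathcal G$. Shrinking the neighbourhoods gives $\Phi_o(v)\ge\Phi_{o'}(v)$.

Since $K_o$ is a cone, we may replace $v$ by $tv$, divide by $t^2$ and let $t\to0$. Here $F_r(ts)/t^2=F_{rt}(s)$ tends to $ns^2/2$ uniformly. This yields (6), with $Q_T$ the integral of $ee'$ over the part of $\Omega$ indexed by $T$. The traces of these matrices sum to one. ∎

**Lemma 8** (The forms are multiples of $R^2$). *Let Assumption N hold and let $f$ be conic and weakly consistent. Any matrices as in Lemma 7(ii) satisfy $W_S=c_SP_S$ for $1\le|S|<l$. The constant $c_S$ depends only on $|S|$ when $|S|\ge2$, and $c_T\le c_S$ when $T\subseteq S$. Moreover, there is $k<l$ such that $c_S>0$ if and only if $|S|\ge k$.*

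*Proof.* Let $s$ list a set $A$ with $|A|\le l-2$, and take distinct $i,j\notin A$. Put $D=W_{A\cup i}-W_{A\cup j}$, and take $a\in C(s)\cap V_A^\circ$.

For small $t\ne0$, repeated use of weak consistency shows that $a+tX_i$ is a limit of points in $C(o)$, for an ordering $o=(s,i,j,\dots)$. Swapping $i$ and $j$ changes only $S_{|A|+1}$. Therefore (6), together with the same argument for $(s,j,i,\dots)$, gives
$$(a+tX_i)'D(a+tX_i)\ \ge\ 0\ \ge\ (a+tX_j)'D(a+tX_j)\tag{7}$$
for small $t$ of either sign.

Suppose $A\neq\emptyset$. Letting $t\to0$ in (7) gives $a'Da=0$. The linear terms then give $X_i'Da=X_j'Da=0$. These identities hold on a nonempty open subset of $V_A$, and hence on all of $V_A$. By polarization, $Da$ is also orthogonal to $V_A$. Since the range of $D$ lies in $V_{A\cup i\cup j}$, it follows that $Da=0$. Thus
$$W_{A\cup i}\,a=W_{A\cup j}\,a\ \in\ V_{A\cup i}\cap V_{A\cup j}=V_A\qquad(a\in V_A).\tag{8}$$

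Now let $2\le|S|<l$. By (8), $W_S$ leaves each $V_{S\setminus i}$ invariant. It therefore leaves their intersections invariant, so every $X_h$ with $h\in S$ is an eigenvector of $W_S$. Eigenvectors of a symmetric matrix with distinct eigenvalues are orthogonal, and Assumption N excludes this. Hence $W_S=c_SP_S$. By (8) again, $c_S$ is unchanged when one element of $S$ is replaced. So it depends only on $|S|$.

For single regressors, $W_{\{i\}}=c_{\{i\}}P_{\{i\}}$ holds trivially. Taking $A=\emptyset$ in (7) gives
$$c_{\{i\}}\|X_i\|^2\ge c_{\{j\}}\|P_{\{j\}}X_i\|^2 .$$
By Assumption N, these constants are all positive or all zero.

Finally, $W_S-W_T$ is positive semidefinite for $T\subseteq S$, so $c_T\le c_S$. Some $c_S$ is positive, because the $Q_T$ are not all zero. Take $k$ to be the smallest size of such a set. ∎

**Proof of Theorem 4.** Sufficiency is Theorem 3.

Let $f$ be admissible. Then alternative (i) of Lemma 7 fails for every $l$. Start with $l=p$, and take $Q_T$ and $k$ from Lemmas 7 and 8. One has $Q_T=0$ for $|T|<k$, and $Q_T=c_TP_T$ with $c_T>0$ for $|T|=k$. These matrices therefore define a stage.

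For almost every $v$, $f_o(v)>0$ implies $v\in K_o$. By (6), $f$ almost surely selects the maximizer of (3) within its set $S_l$. If $k\ge2$, repeat the argument with $l=k$. The process stops when $k=1$. ∎

**Proof of Theorem 5.** Let $\eta(u)$ be the smallest gap between the values $R_S^2$ of two distinct sets of equal size. It is almost surely positive. For $L(b)=K^b$ one has $\sum_{h<m}w_h\le w_m/(K-1)$.

Suppose that $f$ is admissible for this loss and some finite $\kappa$, so that it has the form in Theorem 4. Let $m\ge2$, and suppose that its $S_m$ is not the best-fitting subset of size $m$ of its $S_{m+1}$. Replace $S_m$ by that subset, and choose the smaller sets of the same stage inside it. Write $c_m>0$ for the constant of size $m$. The constants of the smaller sets are at most $c_m$, so (3) increases by at least
$$w_mc_m\Big(\eta(u)-\frac1{K-1}\Big).$$
Consequently, almost everywhere on $\{\eta>1/(K-1)\}$, the sets $S_2,\dots,S_{p-1}$ chosen by $f$ are those of backward elimination.

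By hypothesis, the two rules differ in one of these sets on an event of positive probability. For all large $K$, that event meets $\{\eta>1/(K-1)\}$ with positive probability, a contradiction. The last statement of the theorem follows from Theorem 3. ∎

## Appendix C: Forward selection and the Lasso

**Proof of Corollary 6.** It suffices to rule out alternative (ii) of Lemma 7 with $l=p$. Both rules are weakly consistent, as is checked below for the Lasso. If (ii) held, Lemma 8 would give $W_S=c_SP_S$ with $c_{p-1}>0$. By (6), the forms
$$\Psi_o(v)=\sum_mw_m\,c_{S_m(o)}\,\|P_{S_m(o)}v\|^2$$
would then satisfy $\Psi_o=\Psi_{o'}$ on $K_o\cap K_{o'}$.

(a) Label the three regressors $1,2,3$, and let $s$ list the set $A$ of the others. Let $e_1,e_2,e_3$ be their normalized residuals on $V_A$, and put $r_{ij}=e_i'e_j$. Choose labels and signs so that $r_{13}>|r_{23}|$ and $r_{12}\ge0$. Write $z_i=e_i'v$. On $C(s)$, forward selection next picks the largest $|z_i|$.

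Let $Z$ be the set of points in $C(s)$ with
$$z_1=z_2>0,\qquad -z_1<z_3<-(1-\epsilon)z_1 .$$
Since $C(s)$ is open and meets $V_A$, the set $Z$ is a nonempty open subset of the hyperplane $z_1=z_2$. For small $\epsilon>0$, on $Z$,
$$\frac{(z_3-r_{13}z_1)^2}{1-r_{13}^2}\ >\ z_1^2\ \ge\ \frac{(z_2-r_{12}z_1)^2}{1-r_{12}^2}.$$
The outer terms are the gains in fit from adding $3$ or $2$ after $1$. So on one side of $Z$ the rule selects $o=(s,1,3,2)$. On the other side it selects $o'=(s,2,1,3)$ or $o''=(s,2,3,1)$.

The polynomial $(\Psi_o-\Psi_{o'})(\Psi_o-\Psi_{o''})$ therefore vanishes on $Z$, and hence on the whole hyperplane. Evaluate it at the point orthogonal to $V_A$ with $z_1=z_2=0$ and $z_3=1$. Its value is
$$\frac{(w_{p-1}c_{p-1})^2}{1-r_{13}^2}\Big(\frac1{1-r_{13}^2}-\frac1{1-r_{23}^2}\Big)>0,$$
a contradiction.

(b) The Lasso minimizes $\frac12\|v-X\beta\|^2+\lambda\|\beta\|_1$. We first check consistency. Let $r$ be the residual of the Lasso restricted to $T$, so that $\|X_T'r\|_\infty\le\lambda$. For $h\notin T$,
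$$|X_h'r|\le\lambda\,\|G_{TT}^{-1}G_{Th}\|_1+|X_h'(I-P_T)v| .$$
Fix a point of $V_T^\circ$, and take $\lambda_0>0$ so small that all of $T$ is active in the restricted problem at $\lambda_0$, for all nearby $v$. For $v$ close enough, the bound above is less than $\lambda$ for all $\lambda\ge\lambda_0$. So $T$ enters first.

Next, let $A$ be the active set and $\xi$ its vector of signs. The active coefficients are $G_{AA}^{-1}(X_A'v-\lambda\xi)$. The irrepresentable condition makes $G_{AA}^{-1}$ strictly diagonally dominant, so $G_{AA}^{-1}\xi$ has signs $\xi$. No regressor therefore leaves as $\lambda$ falls. For $h\notin A$, put
$$z_h=X_h'(I-P_A)v,\qquad \alpha_h=G_{hA}G_{AA}^{-1}\xi\in(-1,1).$$
The inner product of $X_h$ with the residual is $z_h+\lambda\alpha_h$. Hence the next regressor to enter maximizes
$$\lambda_h=\frac{|z_h|}{1-\alpha_h\,\mathrm{sgn}\,z_h}.$$

Now let $s$ list the set $A$ of all regressors except $i$ and $j$. By Assumption N, some sign vector $\xi$ gives $\alpha_i\ne0$. Take $a\in C(s)\cap V_A^\circ$ whose coefficients have these signs. Near $a$, the next entry occurs at a small $\lambda$, so the active signs are then $\xi$. Also, $(z_i,z_j)$ ranges over a neighbourhood of zero.

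Fix a small $z_j>0$. The equation $\lambda_i=\lambda_j$ has one positive and one negative solution $z_i$, and their absolute values differ because $\alpha_i\ne0$. Both points lie in $K_{(s,i,j)}\cap K_{(s,j,i)}$. At both, equality of the forms requires
$$\frac{z_i^2}{\|(I-P_A)X_i\|^2}=\frac{z_j^2}{\|(I-P_A)X_j\|^2}.$$
This equation determines $|z_i|$, a contradiction. ∎
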